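# Searching for polarization with connected bands: cohesion thresholds in signed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A polarized community in a signed graph consists of two bands, with mostly friendly ties inside each band and mostly hostile ties between them. Xiao, Ordozgoiti and Gionis gave a spectral method that finds a community of signed bipartiteness ratio $O(\sqrt\beta)$ whenever a community of ratio $\beta$ contains the given seeds. The bands it returns can be disconnected, and they asked how to enforce connectivity.

We show that the answer depends on the vertex connectivity $\kappa$ of the bands being sought. Let $N$ be the volume of the graph and fix $\varepsilon>0$. If $\kappa$ is at least a large multiple of $\log N\log\log N$, a randomized polynomial-time algorithm returns two connected bands that contain the seeds and have ratio $O(\sqrt\beta+\varepsilon)$. If $\kappa$ is a small multiple of $\log N$ and the seed sets may be large, it is NP-hard to find any two connected bands containing the seeds.

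A much lower threshold appears when only one band must be connected, that band has a single seed, and the community holds a constant fraction of the volume. The threshold is then $\Theta(\log\log N)$, assuming that NP has no randomized quasi-polynomial-time algorithms. Our main tool is a rounding theorem for node-weighted Steiner trees. It connects each terminal with probability $0.99$ at $O(\log\log N)$ times the fractional cost.

## 1 Introduction

Polarized debates in social networks are often modeled by signed graphs, whose edges record friendly or hostile interactions. A basic task is to find the two rival groups behind a debate, starting from a few known participants.

Xiao, Ordozgoiti and Gionis [1] formulate this task as minimizing the signed bipartiteness ratio over communities that contain given seeds. They obtain a Cheeger-type guarantee on the ratio. However, the ratio only counts edges that contradict the community or leave it. A set of strangers who share their enemies therefore scores as well as a real group. Xiao et al. observe such a band in a Bitcoin trust network, and they close their paper by asking how to make both bands connected.

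**Motivation.** A band can coordinate, or act as an echo chamber, only if friendly ties link its members. The groups that analysts look for usually have much more than this, since no small set of members holds them together. Sociologists measure such *structural cohesion* by vertex connectivity [9]. This suggests a quantitative form of the question: how cohesive must the hidden bands be before an efficient algorithm can return connected ones?

**Contributions.** Suppose that a community of ratio $\beta$ contains the seeds, holds a fraction $\mu$ of the total volume $N$, and has $\kappa$-connected bands. We want connected bands that contain the seeds and have ratio $O(\sqrt\beta+\varepsilon)$. For a small fixed $\varepsilon$ we prove the following bounds, where $c>0$ is an absolute constant.

| Must be connected | Seeds | Size of the community | Sufficient $\kappa$ | Hard for $\kappa=$ |
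|---|---|---|---|---|
| both bands | arbitrary | arbitrary | $O(\log N\log\log N)$ | $c\log N$ |
| both bands | arbitrary | $\mu=\Omega(1)$ | $O(\log N)$ | $c\log N$ |
| one band | one | $\mu=\Omega(1)$ | $O(\log\log N)$ | $c\log\log N$ |

The first two lower bounds are NP-hardness results, and the third uses a quasi-polynomial reduction. The third row models the Bitcoin case study of [1], which has one seed and one cohesive band. The lower bounds also show that some cohesion assumption is unavoidable.

The algorithm rounds a semidefinite relaxation and then connects the bands with Steiner trees. A tree that reaches every member can cost a logarithmic factor more than its fractional relaxation. Our main technical result is that giving up a small fraction of the members reduces this factor to a doubly logarithmic one.

The results have three limitations. As in the guarantee of [1], the volume of the output is not bounded. The algorithm runs in polynomial time but is not strongly local. Finally, for two connected bands and only a few seeds, our lower bound is just $c\log\log N$.

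### 1.1 Related work

**Polarized communities.** The bipartiteness ratio is due to Trevisan [3], and its signed version to Atay and Liu [2]. Later work gives a logarithmic approximation [4], local algorithms [5] and clustering oracles [6]. Other objectives are studied in [7, 8]. To our knowledge, no earlier algorithm bounds the ratio while guaranteeing connected bands.

**Cuts with connected sides.** Finding disjoint connected subgraphs around two given node sets is NP-complete [10]. The largest cut with two connected sides has no constant-factor approximation unless P = NP [11]. With one connected side there is a logarithmic approximation [12]. Our logarithmic lower bound is related to the hardness of the domatic number [21] and of satisfiability with many true literals per clause [22]. To keep the two bands apart we use the vertex-sampling theorem of Censor-Hillel et al. [13].

**Node-weighted Steiner trees.** Klein and Ravi [14] gave a logarithmic approximation, and Guha et al. [15] proved the same bound against the linear relaxation. For the budgeted version, which connects only some of the terminals, there is a logarithmic upper bound [16] and a doubly logarithmic lower bound [17]. Our second lower bound is similar in spirit to the latter. We grow regions around terminals as in [15], and we treat expensive nodes as a covering problem, an idea also used in the online setting [18]. We are not aware of an earlier sublogarithmic rounding bound for connecting most terminals in general graphs.

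## 2 Problem formulation

Logarithms are natural. For a function $z$ on nodes we write $z(Z)=\sum_{v\in Z}z_v$.

**Signed graphs.** Let $G=(V,E^+,E^-)$ be a signed graph on $n$ nodes, with no loops or isolated nodes. The sign of an edge $uv$ is $\sigma_{uv}\in\{\pm1\}$. Edges may have positive integer weights, which we treat as multiplicities. The degree of $u$ is $d_u$, and $\mathrm{vol}(U)=\sum_{u\in U}d_u$. We put $N=\mathrm{vol}(V)$ and assume $N\ge16$. Polynomial time means polynomial in $N$. The graph of positive edges is $G^+$.

**Measuring polarization.** A *community* is a pair of disjoint *bands* $(C_1,C_2)$, not both empty. Let $x_u$ be $1$ on $C_1$, $-1$ on $C_2$ and $0$ elsewhere. The cost and the signed bipartiteness ratio [2] are

$$
\mathrm{cost}(C_1,C_2)=\sum_{uv\in E^+\cup E^-}|x_u-\sigma_{uv}x_v|,
\qquad
\beta(C_1,C_2)=\frac{\mathrm{cost}(C_1,C_2)}{\mathrm{vol}(C_1\cup C_2)}\le 1 .
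$$

Changing one entry $x_v$ changes the cost by at most $2d_v$.

**Measuring cohesion.** A graph is *$\kappa$-connected* if it has more than $\kappa$ nodes and stays connected after deleting any $\kappa-1$ or fewer of them. Adding a node with at least $\kappa$ neighbors preserves this property. A band $C$ is *connected* if $G^+[C]$ is connected, and *$\kappa$-cohesive* if $G^+[C]$ is $\kappa$-connected. A node set *separates* $u$ from $r$ if it contains neither node and meets every path between them.

**Problem (ConnectedPolar).** We are given $G$, a set $I$ equal to $\{1\}$ or $\{1,2\}$, and disjoint seed sets $S_1,S_2$ with $S_i\ne\varnothing$ for $i\in I$. The goal is to find a community such that

1. $S_1\subseteq C_1$ and $S_2\subseteq C_2$;
2. $C_i$ is connected for each $i\in I$;
3. $\beta(C_1,C_2)$ is as small as possible.

A community satisfying the first two conditions is *feasible*. A *$\kappa$-cohesive target* is a feasible community $(C_1^*,C_2^*)$ in which $C_i^*$ is $\kappa$-cohesive for each $i\in I$. We write $\beta$ for its ratio and $W=\mu N$ for its volume.

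**Reserving connectors.** Fix a root $r_i\in S_i$ for each $i\in I$, and let $0<\varepsilon\le1/2$. Band $i$ will be connected through a reserved set $P_i$ of non-seed nodes. When there are two bands to connect, we rely on the following result.

**Proposition 1** (Censor-Hillel et al. [13]). *There are absolute constants $a>0$ and $0<b\le1/4$ with the following property. Sample each node of a $\kappa$-connected graph on $n$ nodes independently with probability $p$, where $\kappa p^2\ge a\log n$. Then, with probability at least $0.99$, the sample induces a $\lceil b\kappa p^2\rceil$-connected graph.*

We define the reserved sets and two parameters $\theta,\kappa'$ as follows.

- If $I=\{1\}$, let $P_1=V\setminus(S_1\cup S_2)$, $P_2=\varnothing$, $\theta=1$ and $\kappa'=\kappa$.
- If $I=\{1,2\}$, each non-seed node independently joins $P_1$ with probability $\varepsilon$, joins $P_2$ with probability $\varepsilon$, and otherwise joins neither. Let $\theta=20\varepsilon$ and $\kappa'=\lceil b\kappa\varepsilon^2\rceil$.

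In both cases let $P=P_1\cup P_2$.

**A continuous relaxation.** Each node $u$ has a vector $f_u$ and two memberships $y^1_u,y^2_u\ge0$. For an edge $uv$, define

$$
\Delta_{uv}=\begin{cases}|y^1_u-y^1_v|+|y^2_u-y^2_v| & \text{if } uv\in E^+,\\[2pt] |y^1_u-y^2_v|+|y^2_u-y^1_v| & \text{if } uv\in E^-.\end{cases}
$$

The constraints are

$$
y^1_u+y^2_u=\|f_u\|^2\le1,\qquad y^i_s=1\ \text{ for } s\in S_i,\qquad \sum_u d_u\|f_u\|^2=W, \tag{1}
$$

$$
\sum_{uv}\|f_u-\sigma_{uv}f_v\|^2\le2\beta W,\qquad \sum_{uv}\Delta_{uv}\le\beta W, \tag{2}
$$

$$
\sum_{u\in P}d_u\|f_u\|^2\le\theta W, \tag{3}
$$

$$
\sum_{v\in Z}\min(y^i_u,y^i_v)\ge\kappa' y^i_u . \tag{4}
$$

Constraint (4) is imposed for every $i\in I$, every node $u$, and every set $Z$ that separates $u$ from $r_i$ in $G^+[P_i\cup S_i\cup\{u\}]$.

All constraints are convex in $y$ and the Gram matrix of $f$. A violated constraint (4) can be found by computing minimum vertex cuts, so the ellipsoid method applies. As usual, we ignore its exponentially small numerical error.

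**Claim 1.** *Suppose that a $\kappa$-cohesive target exists. If $I=\{1,2\}$, suppose also that $\kappa\varepsilon^2\ge K\log N$ for a large absolute constant $K$. Then, with probability at least $3/4$, the relaxation is feasible and $\mathrm{vol}(P)\le\theta N$.*

*Proof.* Let $f$ be the $\{0,\pm1\}$ vector of the target, and let $y^i$ be the indicator of $C_i^*$. Then (1) and (2) hold. Constraint (4) asks that, for $u\in C_i^*$, every separator contain at least $\kappa'$ nodes of $C_i^*$. For $I=\{1\}$ this follows from cohesion, and the other statements are trivial.

Let $I=\{1,2\}$. By Markov's inequality, constraint (3) and the bound on $\mathrm{vol}(P)$ each fail with probability at most $0.1$.

Toss an extra coin of bias $\varepsilon$ for each seed. Let $U_i$ consist of $C_i^*\cap P_i$ and the selected seeds of $S_i$, so that $U_i$ is an $\varepsilon$-sample of $C_i^*$. By Proposition 1, both graphs $G^+[U_i]$ are $\kappa'$-connected with probability at least $0.98$. Every node of $C_i^*$ has at least $\kappa$ distinct positive neighbors in $C_i^*$. By a Chernoff bound, with probability at least $0.99$ every such node has at least $\kappa\varepsilon/2\ge\kappa'$ of them in $U_i$. In that case $G^+[U_i\cup\{u,r_i\}]$ is $\kappa'$-connected for every $u\in C_i^*$, which gives (4). ∎

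## 3 Theoretical analysis

We first state the rounding theorem for Steiner trees. We then state the approximation guarantee that it yields, followed by the lower bounds.

**Theorem 1 (Connecting most terminals).** *Let $H$ be a graph with a root $r$ and a set $T$ of terminals. Let the nodes have nonnegative integer costs $c_v$ that vanish on $T\cup\{r\}$ and sum to at most $N$. Suppose that $z\ge0$ satisfies $z(Z)\ge1$ for every set $Z$ of non-terminals that separates some terminal from $r$. Put $\Lambda=\sum_v c_vz_v$.*

*For every $0<\delta\le1/2$, a randomized polynomial-time algorithm returns a connected set $A\ni r$ such that each terminal lies in $A$ with probability at least $1-\delta$, and*

$$
\mathbb E\,c(A)=O\!\left(\Lambda\log\frac{\log N}{\delta}\right).
$$

**Theorem 2 (Approximation guarantee).** *There is an absolute constant $K$ such that the following holds for $0<\varepsilon\le1/2$. Suppose that an instance of ConnectedPolar has a $\kappa$-cohesive target of ratio $\beta$ and volume $\mu N$, where*

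$$
\kappa\ge\frac{K}{\varepsilon^2}\left(\log N+\log\frac e\mu\cdot\log\frac{\log N}{\varepsilon}\right)\qquad\text{if } I=\{1,2\},
$$

$$
\kappa\ge\frac{K}{\varepsilon}\left(\log|S_1|+\log\frac e\mu\cdot\log\frac{\log N}{\varepsilon}\right)\qquad\text{if } I=\{1\}.
$$

*Then a randomized polynomial-time algorithm returns, with probability at least $2/3$, a feasible community of ratio $O(\sqrt\beta+\varepsilon)$.*

**Theorem 3 (Hardness).** *Call an instance $\kappa$-good if some community contains the seeds, covers all $n$ nodes, has ratio at most $1/n$, and has two $\kappa$-cohesive bands. There is an absolute constant $c>0$ such that the following hold.*

*(a) It is NP-hard to distinguish $\lceil c\log N\rceil$-good instances from instances with both of these properties:*

- *no community containing the seeds has two connected bands;*
- *every community that contains the seeds and has $C_1$ connected has ratio at least $c$.*

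*(b) Restrict to $|S_1|=1$, with either $|S_2|=0$ or $|S_2|=1$. Consider distinguishing $\kappa$-good instances from instances with the second property above. This is NP-hard for every fixed $\kappa$. For $\kappa=\lceil c\log\log N\rceil$ it is NP-hard under quasi-polynomial-time reductions.*

### 3.1 Proof of Theorem 1

We buy a random set of nodes and then grow regions around the terminals, doubling the radius in each phase. A region pays for its growth with the fractional cost it absorbs, or with an expensive node already bought. We abandon a region if it depends on expensive nodes and none of them was bought. The saving comes from using one random set for all phases.

**The process.** Let $R_j=2^{j-1}$, and let $J$ be the least index with $R_J\ge N$. Put $\alpha=2\log((J+1)/\delta)$. Form a *sample* $\Sigma$ by including each node $v$ independently with probability $\min(1,\alpha z_v)$. Then $\mathbb E\,c(\Sigma)\le\alpha\Lambda$. The *reduced cost* of $v$ is $0$ if $v\in\Sigma$ and $c_v$ otherwise.

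Initially all terminals are *active*. The *centers* are the root and the active terminals. In phase $j=0,\dots,J$ we proceed as follows.

1. Let $\mathrm{dist}_j(v)$ be the least reduced cost of a path from a center to $v$, counting all nodes on the path. Let $X_j=\{v:\mathrm{dist}_j(v)\le R_j\}$. The components of $H[X_j]$ are the *clusters* of the phase.
2. A node $v$ is *expensive* if $c_v>R_j/8$. A cluster is *poor* if it contains neither the root nor a sampled expensive node.
3. A poor cluster $Q$ *dies* if the expensive nodes in $Q$ or adjacent to $Q$ have total $z$-value at least $1/2$. Its terminals then become inactive for good. All other clusters *survive*.

We use three facts about a cluster $Q$.

- A cheapest path from the centers to a node of $Q$ lies in $Q$. In particular, $Q$ contains a center.
- A node of reduced cost zero that is adjacent to $Q$ belongs to $Q$.
- If $Q$ survives, its nodes keep their distances in the next phase, so $Q$ is contained in a cluster of that phase.

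The clusters depend on the sample, so deaths cannot be bounded by a direct independence argument. The following claim handles this dependence. We prove it in the Appendix.

**Claim 2.** *For every node $v$ and phase $j$, the probability that $v$ belongs to a cluster that dies in phase $j$ is at most $e^{-\alpha/2}=\delta/(J+1)$.*

It follows that each terminal stays active throughout with probability at least $1-\delta$. Let $n_j$ be the number of surviving clusters of phase $j$ that do not contain the root.

**Claim 3.** $\mathbb E\sum_j R_jn_j=O(\alpha\Lambda)$.

*Proof.* First consider the clusters that are not poor. Each contains a sampled node $v$ with $R_j<8c_v$, and we charge $R_j$ to that node. A node is charged at most once per phase, so it receives at most $16c_v$ in total. These clusters therefore contribute at most $16\,c(\Sigma)$.

Now let $Q$ be a poor cluster that survives phase $j$. Write $R=R_j$ and $\mathrm{dist}=\mathrm{dist}_j$. For $t\in[R/2,7R/8]$, let $Q_t=\{v\in Q:\mathrm{dist}(v)\le t\}$, and let $Z_t$ be the set of nodes outside $Q_t$ that are adjacent to it. Every $v\in Z_t$ satisfies

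$$
t<\mathrm{dist}(v)\le t+c_v. \tag{5}
$$

In particular $c_v>0$, so $v$ is neither a terminal nor the root. The set $Q_t$ contains a terminal and does not contain the root, so $z(Z_t)\ge1$. Since $Q$ survives, the nodes of $Z_t$ that are not expensive have total $z$-value at least $1/2$.

By (5), each of these nodes has $R/2<\mathrm{dist}(v)\le R$, and hence lies in $Q$. Also by (5), it belongs to $Z_t$ for a set of values $t$ of measure at most $c_v$. Integrating over $t$ gives

$$
\sum_{v\in Q:\ \mathrm{dist}(v)>R/2}c_vz_v\ \ge\ \frac12\cdot\frac{3R}{8}.
$$

So we can pay for $R$ by charging $\frac{16}3c_vz_v$ to each node in this sum.

A node charged in phase $j$ keeps distance at most $R_j$ for as long as its clusters survive. It therefore cannot be charged again until a cluster containing it has died. By Claim 2, its expected number of charges is at most $1+\delta\le2$. Altogether, $\mathbb E\sum_jR_jn_j\le16\alpha\Lambda+\frac{32}3\Lambda$. ∎

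**Building the tree.** We buy nodes so that, after each phase, the centers in each cluster are connected to one another. In phase $0$ we buy $X_0$. Its reduced cost is zero, because costs are integers and $R_0=1/2$.

Let $Q$ be a cluster of phase $j\ge1$. Its centers fall into some number $q$ of groups, one for each surviving cluster of phase $j-1$ inside $Q$. Label every node of $Q$ with the group of a nearest center, giving each center its own group. Since $Q$ is connected, some $q-1$ edges of $H[Q]$ form a spanning tree on the labels. Each of these edges extends to a path between two groups of reduced cost at most $2R_j$, and we buy these paths. Phase $j$ thus has reduced cost at most $2R_jn_{j-1}=4R_{j-1}n_{j-1}$.

The hypothesis on $z$, applied to $Z=\varnothing$, shows that every terminal has a path to $r$. Hence in phase $J$ all centers lie in one cluster. Let $A$ be the component of $r$ in the graph induced by the bought nodes. It contains all terminals that are still active, and

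$$
c(A)\le c(\Sigma)+4\sum_jR_jn_j .
$$

Claim 3 completes the proof. ∎

### 3.2 Proof of Theorem 2

By increasing $K$, we may assume that $\varepsilon$ is below a small absolute constant. The algorithm tries all values of the integers $W$, $\beta W$ and $\kappa$, so we analyze the correct ones. We condition on the event in Claim 1 and fix a solution of (1)–(4).

**Rounding to a community.** We combine threshold rounding [3] with hyperplane rounding [19]. Choose $t\in(0,1)$ uniformly, and choose a standard Gaussian vector $g$. Each node $u$ is placed as follows.

- If neither $y^1_u$ nor $y^2_u$ exceeds $t$, leave $u$ out.
- If only $y^i_u$ exceeds $t$, put $u$ in $C_i$.
- If both exceed $t$, put $u$ in $C_1$ when $\langle g,f_u\rangle\ge0$ and in $C_2$ otherwise.

Thus $S_i\subseteq C_i$, and every $u\in C_i$ has $y^i_u>t$.

**Claim 4.** *We have $W/2\le\mathbb E\,\mathrm{vol}(C_1\cup C_2)\le W$ and $\mathbb E\,\mathrm{cost}(C_1,C_2)\le3\sqrt\beta\,W$.*

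*Proof.* Node $u$ is included with probability $\max(y^1_u,y^2_u)$, which lies between $\|f_u\|^2/2$ and $\|f_u\|^2$. This gives the first statement.

Fix an edge $uv$. With probability at most $\Delta_{uv}$, the threshold separates one of the two pairs of values compared in $\Delta_{uv}$. Otherwise the edge has cost zero unless all four values exceed $t$. All four exceed $t$ with probability at most $\|f_u\|\|f_v\|$.

Write $\bar f_u=f_u/\|f_u\|$. When all four values exceed $t$, the hyperplane violates the edge with probability at most $\frac12\|\bar f_u-\sigma_{uv}\bar f_v\|$. Moreover,

$$
\|f_u\|\|f_v\|\,\|\bar f_u-\sigma_{uv}\bar f_v\|^2\le\|f_u-\sigma_{uv}f_v\|^2 .
$$

The expected cost of the edge is therefore at most $2\Delta_{uv}+\sqrt{\|f_u\|\|f_v\|}\,\|f_u-\sigma_{uv}f_v\|$. We have $\sum_{uv}\|f_u\|\|f_v\|\le W/2$. By (2) and the Cauchy–Schwarz inequality, the total is at most $2\beta W+\sqrt\beta\,W$. ∎

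**Connecting most members.** For $i\in I$, let $T_i=C_i\setminus P_{3-i}$ and $H_i=G^+[P_i\cup T_i]$. Note that $S_i\subseteq T_i$. If $I=\{1,2\}$, the graphs $H_1$ and $H_2$ have disjoint node sets. In $H_i$, give the terminals $T_i$ cost zero. For every other node $v$ set

$$
c_v=d_v,\qquad z_v=\frac{1}{\kappa'}\min\!\left(1,\frac{y^i_v}{t}\right).
$$

Suppose that a set $Z$ of non-terminals separates $u\in T_i$ from $r_i$ in $H_i$. Then it also does so in the subgraph $G^+[P_i\cup S_i\cup\{u\}]$. Since $y^i_u>t$, constraint (4) gives

$$
z(Z)\ge\frac1{\kappa' y^i_u}\sum_{v\in Z}\min(y^i_u,y^i_v)\ge1 .
$$

Theorem 1 with $\delta=\varepsilon$ now returns a connected set $A_i\ni r_i$.

To bound its cost, note that $\int_0^1\min(1,y/t)\,dt=y\log(e/y)$ for $y\in[0,1]$, and that this function is concave. Let $M_i=\sum_{v\in P_i}d_vy^i_v$. By (3) we have $M_i\le\theta W$, and by Claim 1 we have $\mathrm{vol}(P_i)\le\theta N$. Jensen's inequality gives

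$$
\mathbb E\sum_vc_vz_v\le\frac{M_i}{\kappa'}\log\frac{e\theta N}{M_i}\le\frac{\theta W}{\kappa'}\log\frac e\mu .
$$

The last step uses that $M\log(e\theta N/M)$ is increasing for $M\le\theta N$. Hence

$$
\mathbb E\,\mathrm{vol}(A_i\setminus T_i)=O\!\left(\frac{\theta W}{\kappa'}\log\frac e\mu\cdot\log\frac{\log N}\varepsilon\right). \tag{6}
$$

**Connecting all seeds.** Apply Theorem 1 again, now to $G^+[P_i\cup S_i]$. Use terminals $S_i$, costs $d_v$ on $P_i$, values $z_v=y^i_v/\kappa'$ and $\delta=1/(4|S_i|)$. The hypothesis holds by (4), because $y^i_s=1$ for $s\in S_i$. With probability at least $1/2$, the resulting connected set $B_i$ contains all of $S_i$ and satisfies

$$
\mathrm{vol}(B_i\setminus S_i)=O\!\left(\frac{\theta W}{\kappa'}\big(\log|S_i|+\log\log N\big)\right). \tag{7}
$$

This step does not involve $t$ or $g$. We repeat it beforehand and keep the cheapest set that contains $S_i$. We may then assume (7), at the price of a failure probability of $0.01$.

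**The output.** Let $C_i'=A_i\cup B_i$ for $i\in I$. If $I=\{1\}$, let $C_2'=C_2\setminus C_1'$. For $i\in I$, the set $C_i'$ is connected, contains $S_i$ and lies in $H_i$. The graph $H_1$ contains no node of $S_2$. So $(C_1',C_2')$ is feasible.

Let $D$ be the volume of the nodes whose label differs between $(C_1,C_2)$ and $(C_1',C_2')$. Each such node is of one of three kinds, for some $i\in I$.

- It lies in $C_i\cap P_{3-i}$. This occurs only for $I=\{1,2\}$, where (3) bounds the expected volume by $20\varepsilon W$.
- It is a terminal missed by $A_i$. These nodes have expected volume at most $\varepsilon W$.
- It is counted in (6) or (7). We have $\theta/\kappa'=1/\kappa$ for one band and $\theta/\kappa'=O(1/(\varepsilon\kappa))$ for two. In both cases, the hypothesis on $\kappa$ bounds the expected volume by $O(\varepsilon W)$.

Thus $\mathbb E D=O(\varepsilon W)$. By Claim 4, there is a $\rho=O(\sqrt\beta+\varepsilon)$ with

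$$
\mathbb E\,\mathrm{cost}(C_1',C_2')\le3\sqrt\beta\,W+2\,\mathbb ED\le\frac{\rho W}8,
\qquad
\mathbb E\,\mathrm{vol}(C_1'\cup C_2')\ge\frac W2-\mathbb ED\ge\frac W4 .
$$

The random variable $\rho\,\mathrm{vol}(C_1'\cup C_2')-\mathrm{cost}(C_1',C_2')$ has mean at least $\rho W/8$ and never exceeds $\rho N$. It is therefore positive with probability at least $1/(8N)$. With probability $0.99$, the best of $O(N)$ independent trials has ratio at most $\rho$. The total failure probability is below $1/3$. ∎

### 3.3 Proof of Theorem 3

Both reductions start from the following form of the PCP theorem.

**Proposition 2** (Feige [20]). *There is a constant $\gamma>0$ such that the following is NP-hard. Given a 3-CNF formula in which every clause has three distinct variables and every variable occurs in exactly five clauses, decide whether it is satisfiable or every assignment violates at least a $\gamma$ fraction of its clauses.*

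Let the formula have $m$ clauses and $\ell=3m/5$ variables, with $m$ large. Each clause shares a variable with at most 12 others. A *$\kappa$-tuple* is a set of $\kappa$ clauses of which no two share a variable. Under a satisfying assignment, a $\kappa$-tuple contains at least $\kappa$ distinct true literals.

**Claim 5.** *Suppose that every assignment violates at least $\gamma m$ clauses. Let $Y$ be a set of literals that contains both literals of exactly $h$ variables. Then at least $\gamma m-5h$ clauses have no literal in $Y$.*

*Proof.* For each of the other variables, choose a literal outside $Y$ and make it false. Set the $h$ variables arbitrarily. A violated clause that avoids these $h$ variables has no literal in $Y$. ∎

**Proof of part (a).** Let $\kappa=\lceil\log m\rceil$ and $L=\lceil26\kappa/\gamma\rceil$. Partition the clauses into blocks of size between $L$ and $2L$, and do the same with the variables. The graph has three kinds of nodes.

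- There is a node for each literal. Complementary literals are joined by a negative edge of weight $n^3$. All other pairs of literals are joined by positive edges.
- For each $\kappa$-tuple inside a clause block, there is a seed in $S_1$ with positive edges to the literals of the tuple.
- For each set of $\kappa$ variables inside a variable block, there is a seed in $S_2$ with positive edges to their $2\kappa$ literals.

Positive edges have weight one. There are $O(m4^L)$ nodes, so $N$ is polynomial in $m$ and $\kappa=\Omega(\log N)$.

Suppose that the formula is satisfiable. Let $C_1$ consist of $S_1$ and the true literals, and let $C_2$ consist of $S_2$ and the false literals. Each band is a positive clique on $\ell>\kappa$ literals, together with seeds that have at least $\kappa$ neighbors in that clique. So both bands are $\kappa$-cohesive. Only positive edges are violated, so the cost is at most $n^2$ and the ratio is at most $1/n$.

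Now suppose that every assignment violates at least $\gamma m$ clauses, and let $C_1\supseteq S_1$ be connected. Let $h$ be the number of variables with both literals in $C_1$. Assume that $h\le\gamma m/10$. By Claim 5, at least $\gamma m/2$ clauses have no literal in $C_1$. Some block contains at least $13\kappa$ of them, and hence a $\kappa$-tuple of them. The seed of this tuple has no neighbor in $C_1$, which is a contradiction.

So $h>\gamma m/10$. The cost is at least $2hn^3$, while $N\le3\ell n^3$, so the ratio is at least $\gamma/15$. Moreover, some variable block contains $\kappa$ variables with both literals in $C_1$. The corresponding seed of $S_2$ has no neighbor in $C_2$, so $C_2$ is disconnected. ∎

**Proof of part (b).** Here we cannot place a seed on every tuple. Instead we arrange many copies of the formula in a tree, so that a small chance of being blocked at each level accumulates.

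A *gadget* has a node for each literal and a *dummy* node for each clause. The *port* of a $\kappa$-tuple in a gadget consists of its $3\kappa$ literals and its $\kappa$ dummies. Let $\tau$ be the number of $\kappa$-tuples, and put

$$
p=(\gamma/4)^\kappa,\qquad \lambda=\lceil4/p\rceil .
$$

Take a rooted tree with levels $0,\dots,\lambda$, in which the children of every internal vertex are indexed by the $\kappa$-tuples. Replace each internal vertex by a gadget, and keep each leaf as a single node. Add two nodes $s_1$ and $s_2$. The seeds are $S_1=\{s_1\}$, and $S_2$ is either $\varnothing$ or $\{s_2\}$.

Let $w=\lambda n^3(\ell+m)\tau^\lambda$. The negative edges form three groups, each of total weight $w$.

- In each gadget, complementary literals are joined, and each dummy is joined to $s_1$. At level $i$, each of these $\ell+m$ edges has weight $n^3\tau^{\lambda-i}$.
- Every leaf is joined to $s_2$ with weight $w/\tau^\lambda$.
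- The edge $s_1s_2$ has weight $w$.

The positive edges have weight one. Every node of a child, whether a gadget or a leaf, is joined to all nodes of the corresponding port in its parent. Among the root gadget, $s_1$ and $s_2$, every pair without a negative edge is joined. We have $6w\le N\le7w$.

Suppose that the formula is satisfiable. Let $C_1$ consist of $s_1$, the true literals of all gadgets, and the leaves. Let $C_2$ consist of all other nodes. No negative edge is violated, so the ratio is at most $1/n$. Each band has a positive clique of more than $\kappa$ nodes at the root. Every other node has at least $\kappa$ neighbors of its own band in its parent. So both bands are $\kappa$-cohesive.

Now suppose that every assignment violates at least $\gamma m$ clauses. Assume, for a contradiction, that $C_1\ni s_1$ is connected and that the ratio is below some $c\le\gamma/1120$. The cost is then below $7cw$. This forces $s_2\in C_2$, and it forces all but a $7c$ fraction of the leaves into $C_1$.

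Call a gadget *honest* if at most a $\gamma/20$ fraction of its $\ell+m$ negative edges have both ends in $C_1$. Choose a uniformly random path from the root to a leaf. All levels carry the same negative weight, so the expected fraction of dishonest gadgets on the path is at most $140c/\gamma\le1/8$. With probability at least $3/4$, the path therefore contains at least $\lambda/2$ honest gadgets.

An honest gadget has at most $\gamma m/10$ negative edges inside $C_1$. By Claim 5, at least $\gamma m/2$ of its clauses have neither a literal nor their dummy in $C_1$. Call a port *blocked* if it is disjoint from $C_1$. Counting ordered tuples shows that the fraction of blocked ports in an honest gadget is at least

$$
\left(\frac{\gamma m/2-13\kappa}{m}\right)^{\kappa}\ge p,
$$

provided that $\kappa\le\gamma m/52$.

Reveal the path from the top, and let $h_i$ be the number of honest gadgets among its first $i$ gadgets. The sequence

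$$
(1-p)^{-h_i}\cdot\mathbf 1[\text{the first } i \text{ ports are not blocked}]
$$

is a supermartingale. So the probability that the path has at least $\lambda/2$ honest gadgets and no blocked port is at most $(1-p)^{\lambda/2}\le e^{-2}$. It follows that at least a fraction $3/4-e^{-2}>1/2$ of the leaves lie below a blocked port. In $G^+$, a port separates everything below it from $s_1$. Hence none of these leaves is in $C_1$, which is a contradiction.

Finally, $\log N=O(\lambda\kappa\log m)$ and $\lambda=2^{O(\kappa)}$. For fixed $\kappa$ the reduction takes polynomial time. For $\kappa=\lceil\log\log m\rceil$ it takes quasi-polynomial time, and $\log\log N=O(\kappa)$. ∎

### 3.4 ConnectedSeeds algorithm

Algorithm 1 collects the steps of Section 3.2. Every community it records is feasible, even when the guessed parameters are wrong.

> **Algorithm 1: ConnectedSeeds**
>
> **Data:** signed graph $G$, seeds $(S_1,S_2)$, set $I$, tolerance $\varepsilon$.
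> **Result:** a feasible community, or failure.
>
> 1. Choose the reserved sets $P_1,P_2$.
> 2. For all integer values of $W$, $\beta W$ and $\kappa$ up to $N$:
>    1. Solve (1)–(4). If there is no solution, move to the next values.
>    2. For each $i\in I$, apply Theorem 1 repeatedly and keep the cheapest connected set $B_i\supseteq S_i$. If none is found, move to the next values.
>    3. Repeat $O(N)$ times: round to $(C_1,C_2)$, compute the sets $A_i$ by Theorem 1, and record $(C_1',C_2')$.
> 3. Return the recorded community of least ratio, if there is one.

## 4 Conclusion

We showed that the difficulty of enforcing connected bands is governed by the cohesion of the community being sought. With arbitrary seed sets, the threshold is logarithmic in the volume of the graph, up to a doubly logarithmic factor. For one connected band with one seed, in a community of linear volume, it is doubly logarithmic. Above these thresholds, connectivity and seed containment together add only $O(\varepsilon)$ to the Cheeger-type guarantee.

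Several questions remain open. (i) For two connected bands, a constant number of seeds and $\mu=\Omega(1)$, is the threshold closer to $\log\log N$ or to $\log N$? (ii) Is the factor $\log(e/\mu)$ necessary for small communities? (iii) Can connected bands be found with a bound on their volume, or by a strongly local algorithm?

## A Appendix

### A.1 Proof of Claim 2

Fix the phase $j$. Let $\Sigma^{>}$ be the set of sampled nodes of cost greater than $R_j/8$. We compare the *real run* of the process with a *shadow run*, which uses the sample $\Sigma\setminus\Sigma^{>}$. The shadow run is independent of $\Sigma^{>}$.

**Lemma 1.** *The following hold for every phase $i\le j$.*

1. *A terminal that is active at the start of phase $i$ in the shadow run is also active at that time in the real run.*
2. *A real cluster of phase $i$ that is disjoint from $\Sigma^{>}$ is also a shadow cluster of phase $i$. It dies in one run if and only if it dies in the other.*

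*Proof.* We use induction on $i$. Statement 1 is trivial for $i=0$.

Assume statement 1 for phase $i$, and statement 2 for all earlier phases. Every shadow center is a real center, and reduced costs in the shadow run are at least those in the real run. So the set $X_i'$ of the shadow run is contained in $X_i$.

Let $Q$ be a real cluster of phase $i$ that is disjoint from $\Sigma^{>}$. Let $u\in Q$ be a terminal that is active in the real run. All earlier real clusters containing $u$ survived, so they are subsets of $Q$ and are disjoint from $\Sigma^{>}$. By induction, they were also surviving shadow clusters. Hence $u$ is active in the shadow run.

A cheapest real path from the centers to a node of $Q$ lies inside $Q$. It therefore starts at a shadow center and has the same reduced cost in both runs. This shows that $Q\subseteq X_i'\subseteq X_i$. Since $Q$ is a component of $H[X_i]$, it is also a component of $H[X_i']$. Whether $Q$ dies depends only on $i$, on $Q$, and on the sampled nodes inside $Q$. These agree in the two runs, which proves statement 2 for phase $i$.

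Finally, suppose that a real cluster dies in phase $i<j$. It is poor, and every node of $\Sigma^{>}$ is expensive in phase $i$, so it is disjoint from $\Sigma^{>}$. By statement 2, it also dies in the shadow run. This proves statement 1 for phase $i+1$. ∎

*Proof of Claim 2.* Condition on $\Sigma\setminus\Sigma^{>}$, which fixes the shadow run. Let $Q$ be the shadow cluster of phase $j$ that contains $v$, if there is one. Let $F$ be the set of nodes of cost greater than $R_j/8$ that lie in $Q$ or are adjacent to it.

Suppose that $v$ belongs to a real cluster that dies in phase $j$. That cluster is poor, so it is disjoint from $\Sigma^{>}$, and by Lemma 1 it equals $Q$. Hence $z(F)\ge1/2$. Moreover, no node of $F$ is sampled, because a sampled neighbor of a real cluster belongs to that cluster.

The set $F$ is fixed by the conditioning, and its nodes are sampled independently of the conditioning. When $z(F)\ge1/2$, the probability that none of them is sampled is

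$$
\prod_{u\in F}\big(1-\min(1,\alpha z_u)\big)\le e^{-\alpha z(F)}\le e^{-\alpha/2}.
$$

This proves the claim. ∎

## References

[1] H. Xiao, B. Ordozgoiti, A. Gionis. Searching for polarization in signed graphs: a local spectral approach. *WWW*, 2020.

[2] F. M. Atay, S. Liu. Cheeger constants, structural balance, and spectral clustering analysis for signed graphs. *Discrete Mathematics*, 2020.

[3] L. Trevisan. Max cut and the smallest eigenvalue. *SIAM Journal on Computing*, 2012.

[4] T. Soma, M. Ye, Y. Yoshida. Cut-matching games for bipartiteness ratio of undirected graphs. arXiv:2507.12847, 2025.

[5] P. Macgregor, H. Sun. Local algorithms for finding densely connected clusters. *ICML*, 2021.

[6] S. Neumann, P. Peng. Sublinear-time clustering oracle for signed graphs. *ICML*, 2022.

[7] F. Bonchi, E. Galimberti, A. Gionis, B. Ordozgoiti, G. Ruffo. Discovering polarized communities in signed networks. *CIKM*, 2019.

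[8] L. Aronsson, M. H. Chehreghani. An efficient local search approach for polarized community discovery in signed networks. *NeurIPS*, 2025.

[9] J. Moody, D. R. White. Structural cohesion and embeddedness: a hierarchical concept of social groups. *American Sociological Review*, 2003.

[10] P. van 't Hof, D. Paulusma, G. J. Woeginger. Partitioning graphs into connected parts. *Theoretical Computer Science*, 2009.

[11] G. L. Duarte et al. Computing the largest bond and the maximum connected cut of a graph. *Algorithmica*, 2021.

[12] M. Hajiaghayi, G. Kortsarz, R. MacDavid, M. Purohit, K. Sarpatwar. Approximation algorithms for connected maximum cut and related problems. *ESA*, 2015.

[13] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Transactions on Algorithms*, 2017.

[14] P. Klein, R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *Journal of Algorithms*, 1995.

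[15] S. Guha, A. Moss, J. Naor, B. Schieber. Efficient recovery from power outage. *STOC*, 1999.

[16] M. Bateni, M. Hajiaghayi, V. Liaghat. Improved approximation algorithms for (budgeted) node-weighted Steiner problems. *SIAM Journal on Computing*, 2018.

[17] G. Kortsarz, Z. Nutov. Approximating some network design problems with node costs. *Theoretical Computer Science*, 2011.

[18] J. Naor, D. Panigrahi, M. Singh. Online node-weighted Steiner tree and related problems. *FOCS*, 2011.

[19] M. X. Goemans, D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.

[20] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[21] U. Feige, M. M. Halldórsson, G. Kortsarz, A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 2002.

[22] P. Austrin, V. Guruswami, J. Håstad. (2+ε)-Sat is NP-hard. *SIAM Journal on Computing*, 2017.
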